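# The Complexity of Computing the Log Concave NPMLE for Interval Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The log concave NPMLE gives a smooth survival estimate from interval censored data without a tuning parameter, but the available algorithms search only locally. In this paper we determine how hard the global problem is. With at most two inspections per subject, approximating the maximum log likelihood of $n$ observations to within $n^{1-\delta}$ is NP-hard for every $\delta>0$. On the other hand, suppose that times are $b$-bit integers and that two of the observation intervals are disjoint. We give an algorithm which comes within $\epsilon$ of the global maximum in time $(nb/\epsilon)^{O(w+1)}$, where $w$ measures the overlap among bounded intervals. This is polynomial in $n$, $b$ and $1/\epsilon$ for current status, right censored, doubly censored and grouped data. Under the exponential time hypothesis, the exponent cannot be improved to $o(w)$. We also answer a question of Anderson-Bergman and Yu by showing that the estimator has mixture non-uniqueness, and we construct a misspecified current status model in which it almost surely fails to converge.

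**Keywords** Interval Censored Data · Log-Concave · NPMLE · Global Optimization · NP-Hardness

## 1 Introduction

The standard estimator for interval censored data is the nonparametric maximum likelihood estimator (NPMLE) of Turnbull [18]. It solves a convex program, and the mass it gives to each Turnbull interval is unique. Its survival curve, however, is a step function with few steps.

One remedy is to require a log concave density. For exact observations this again leads to a convex program with a unique solution [11], which can be approximated in polynomial time in any dimension [2]. If the true density is not log concave, then under mild conditions the estimator converges to a unique Kullback–Leibler projection [7], [13].

Convexity is lost when censoring and log concavity are combined. An EM algorithm was outlined in [10] and developed in [12], where existence and consistency were proved. Anderson-Bergman and Yu [1] reduced the problem to finitely many knots and gave a much faster active set algorithm for finding a local maximum. They observed that random starting values gave similar fits, and asked whether two maximizers can assign different masses to the same intervals. More recently, a concave likelihood has been recovered by constraining the distribution function instead of the density [6]. For the original estimator, we know of no earlier polynomial time guarantee and no earlier hardness result.

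In this paper we provide both. We show that every quadratic program over a cube can be reproduced, to inverse polynomial accuracy, by the log concave likelihood of a data set with at most two inspections per subject (Theorem 2). It follows that the maximum log likelihood is NP-hard to approximate within $n^{1-\delta}$ (Theorem 5). The difficulty comes from overlap among bounded intervals. For integer times and data containing two disjoint intervals, we approximate the global maximum in time whose exponent is linear in an overlap number $w$ (Theorem 4). Current status data have $w=0$, so they are tractable even though their likelihood can have $2^{n^{\Omega(1)}}$ local maxima (Theorem 3). For arbitrary $w$, the same method reaches error $o(n)$ in polynomial time. Thus both the exponent of $n$ in the error and, under the exponential time hypothesis, the order of the exponent in the running time are sharp.

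The lower bounds are worst case results, and the event time densities used to prove them are not log concave. They do not conflict with the good behavior seen in the simulations of [1].

The closest algorithmic work is that of Diakonikolas, Kane and Stewart [9]. They fit a log concave density to uncensored data, in total variation, by a shortest path computation over piecewise exponential functions. We borrow this idea. A censored likelihood additionally requires relative accuracy for exponentially small probabilities, and a record of the mass in unfinished intervals. We also use Silverman's device for removing the normalization [17] and the standard geometric rounding of dynamic programming states [19]. The role of $w$ parallels that of treewidth in sparse polynomial optimization [4], [8].

The paper proceeds as follows. Section 2 fixes notation, and section 3 describes the set of maximizers. Section 4 gives a finite parameterization, which section 5 turns into an algorithm. Section 6 contains the lower bounds, section 7 treats convergence under misspecification, and section 8 lists open problems. Theorem 2 is proved in the appendix.

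## 2 Likelihood Function

Let $\mathcal F$ be the set of upper semicontinuous log concave densities on $[0,\infty)$, and write $F$ for the distribution function of $f$. The $i^{th}$ event time is known to lie in $I_i=[L_i,R_i]$. We allow left censoring ($L_i=0$), right censoring ($R_i=\infty$) and exact observations ($L_i=R_i$). For $g\ge0$, put $g[I_i]=\int_{I_i}g$ if $L_i<R_i$, and $g[I_i]=g(L_i)$ otherwise. Then

$$\ell(f)=\sum_{i=1}^n\log f[I_i],\qquad \ell^*=\sup_{f\in\mathcal F}\ell(f).$$

The supremum is attained unless some exact observation lies in every $I_i$ [12, Theorem 2.1]. In particular, it is attained under the condition of [1] that

$$L_i>R_j\quad\text{for some } i,j. \tag{1}$$

If (1) fails, all the intervals share a point, a case settled explicitly in [12, Lemmas 3.1 and 3.2].

We take the finite endpoints to be integers in $[0,T]$, and set $b=\lceil\log_2(T+1)\rceil$. Tied observations are listed individually. The *overlap number* is the largest number of distinct left endpoints among bounded intervals that cover a common time:

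$$w=\max_{t\in\mathbb R}\ \#\{L_i:\ 0<L_i<t<R_i<\infty\}.$$

Any mixture of exact, left censored and right censored observations has $w=0$. Data grouped on one partition have $w\le1$. If no bounded interval is longer than $m$ time units, then $w\le m$.

In an *inspection model*, the event time has distribution function $F_0$. Independently, a schedule of one or two integer times is drawn from a finite list. We observe the schedule, together with the piece of the resulting partition of $[0,\infty)$ that contains the event. A data set is an *exact sample* from the model if every outcome has relative frequency equal to its probability. In that case $\ell/n$ is the population log likelihood.

Throughout, $C$ denotes an absolute constant whose value may change.

## 3 Solution Set

Maximizers can trivially differ in how they spread mass within an interval that contains no endpoint. The question in [1] concerns *mixture non-uniqueness* [14], in which the masses themselves differ. Three observations are enough for this to occur.

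**Theorem 1** *For the data $[0,3]$, $[2,6]$, $[5,8]$, every maximizer gives different masses to the Turnbull intervals $[2,3]$ and $[5,6]$. Its reflection about 4 is another maximizer, with these masses exchanged.*

*Proof* A maximizer is supported on $[0,8]$, since otherwise conditioning on $[0,8]$ would raise the likelihood. The data are symmetric about 4, so its reflection is also a maximizer.

Suppose that $[2,3]$ and $[5,6]$ both have mass $p$, and let $m$ be the mass of $[3,5]$. Unimodality gives $m\ge2p$. The likelihood is therefore at most

$$(m+2p)\left(\frac{1-m}{2}\right)^2\le\frac{m(1-m)^2}{2}\le\frac2{27}.$$

Now take $f(x)=\beta e^{\beta(x-4)}/(6\sinh\beta)$, which gives mass $1/3$ to $[3,5]$. Truncate it so that it has mass $1/3$ on each side of this interval. As $\beta\downarrow0$, the truncation points tend to 1 and 7. For small $\beta>0$ the likelihood is thus $(2/27)\cosh\beta>2/27$, a contradiction. ∎

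Much more complicated behavior is possible. Let

$$Q(z)=\sum_{k\le l}a_{kl}z_kz_l+\sum_ka_kz_k,\qquad z\in[-1,1]^N,$$

where the coefficients are integer multiples of $1/D$ and their absolute values sum to at most 1. The *width* of $Q$ is the maximum over $j$ of the number of $k\le j$ such that $a_{kl}\neq0$ for some $l>j$.

**Theorem 2** *Given $Q$ and $0<\epsilon\le1/100$, one can construct in time $(ND/\epsilon)^{O(1)}$ an inspection model and an exact sample from it, satisfying (1), with $T\le n\le(ND/\epsilon)^{O(1)}$. The construction also supplies an integer $A\ge1$, a number $\ell_0$ computable to any accuracy in polynomial time, and increasing affine functions $Z_k(f)$ of $F(t_k)$, for certain inspection times $t_1,\dots,t_N$. With $\mathcal L=(\ell-\ell_0)/A$, the following hold.*

*(a) For each $z\in[-1,1]^N$ there is $f\in\mathcal F$ with $\|Z(f)-z\|_\infty\le\epsilon$ and $\mathcal L(f)\ge Q(z)-\epsilon$.*

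*(b) For each $f\in\mathcal F$ with $\mathcal L(f)\ge-2$ there is $z\in[-1,1]^N$ with $\|Z(f)-z\|_\infty\le\epsilon$ and $\mathcal L(f)\le Q(z)+\epsilon$.*

*(c) As $f$ ranges over $\{\mathcal L\ge-2\}$, the values of $F$ at the inspection times form a compact set of vectors.*

*(d) The density of $F_0$ is within a factor of 4 of a uniform density. The overlap number is at most the width of $Q$ plus one. If $Q$ has no cross terms, the data are current status data.*

*(e) If $N=1$ and $Q(z)=z^2$, then for each $f$ with $\mathcal L(f)\ge-2$ there is $f^-\in\mathcal F$ with $\ell(f^-)=\ell(f)$ and $|Z_1(f^-)+Z_1(f)|\le\epsilon$.*

The proof is in the appendix, but the mechanism is short. Four inspection times can be weighted so that, to first order, the likelihood rewards a third difference of $F$. This is a weighted average of $f''$. If $f=e^\phi$ with $\phi$ concave, then $f''\le f\phi'^2$, with equality where $\phi$ is linear. The data therefore straighten $\phi$ and reward the *square* of its slope. Each such slope serves as one variable $z_k$. Concavity confines the variables to a cube, and subjects inspected twice supply the cross terms.

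We call $f$ a *local maximum* if $\ell(\tilde f)\le\ell(f)$ for all $\tilde f\in\mathcal F$ with $\sup|\tilde F-F|$ sufficiently small.

**Theorem 3** *Fix $\delta\in(0,1)$. For every $N$ there is a current status data set of size $n\le(2N)^{O(1/\delta)}$ with at least $2^N$ local maxima, having distinct fitted probabilities. All but one of these $2^N$ have log likelihood at most $\ell^*-n^{1-\delta}$.*

*Proof* Apply Theorem 2 with $Q=(2N)^{-1}\sum_k(z_k^2+z_k)$ and $\epsilon=1/(100N)$. For $s\in\{-1,1\}^N$, consider the densities with $s_k(Z_k+1/2)\ge0$ for all $k$. By (a) and (c), $\mathcal L$ attains its maximum over this set at some $f_s$, and $\mathcal L(f_s)\ge Q(s)-\epsilon$.

The point $z$ associated with $f_s$ by (b) has $z_k^2+z_k\le s_k^2+s_k$ for all $k$. Hence $\mathcal L(f_s)\le Q(s)+\epsilon$. If $Z_k(f_s)=-1/2$ for some $k$, then $z_k^2+z_k\le-1/4+\epsilon^2$, which would give $\mathcal L(f_s)<Q(s)-\epsilon$. So all the defining inequalities are strict at $f_s$, and $f_s$ is a local maximum.

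Since $Q(s)=\#\{k:s_k=1\}/N$, all but one of the $f_s$ fall short of $\ell^*$ by at least $1/(2N)$. If the sample has size $n_0$, repeating it $(2Nn_0)^{\lceil1/\delta\rceil}$ times gives the stated gap. ∎

## 4 Parameterizations

In this section we assume (1) and fix a maximizer $\hat f$, with mode $x_*$ and height $m=\hat f(x_*)$. We approximate $\hat f$ from above by splines drawn from a finite family. An approximation from above cannot lose mass on any observation interval, however far into the tail that interval lies.

**Lemma 1** *We have $\hat f(x)\le me^{1-m|x-x_*|}$. Moreover, with $H=C_0n^2b$ for an absolute integer $C_0$,*

$$|\log m|\le H,\qquad \hat f[I_i]\ge e^{-H}\ \text{ for all } i,\qquad m|x_*-t|\le H\ \text{ for some finite endpoint } t.$$

*Proof* If $\hat f(x)=me^{-d}$, then integrating between $x_*$ and $x$ and using concavity gives

$$1\ge m|x-x_*|\,\frac{1-e^{-d}}{d}\ge\frac{m|x-x_*|}{1+d}.$$

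This is the first claim.

The uniform density on $[0,T+1]$ shows that $\ell^*\ge-nb$. Each term of $\ell(\hat f)$ is at most $\log^+m$. By (1), some interval lies at distance $r\ge1/2$ from $x_*$, and by the first claim its term is at most $\log^+m+1-mr$. Therefore

$$m/2\le mr\le1+nb+n\log^+m.$$

Since $\log^+m\le\sqrt m$, the quantities $m$, $n\log^+m$ and $mr$ are all $O(n^2b)$. Each term of $\ell(\hat f)$ is at least $-nb-n\log^+m$. Finally, an observation with $R_j<\infty$ has $\hat f[I_j]\le Tm$, which bounds $\log m$ from below. ∎

A *frame* is a pair $(\tau,s)$ with $s=2^i$ and $\tau=t+js$, where $t$ is a finite endpoint and $i,j$ are integers with $|i|,|j|\le2H+1$. There are $O(nH^2)$ frames. By Lemma 1, one of them has $1/2<sm\le1$ and $|\tau-x_*|\le s$. In that frame, the log concave density $h(y)=s\hat f(\tau+sy)$ satisfies

$$h\le1,\qquad h(y)\le e^{2-|y|/2},\qquad h(y_0)>1/2\ \text{ for some } |y_0|\le1. \tag{2}$$

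For an even integer $k\ge4$, let $\mathcal D_k$ be the set of lines $\alpha+\beta y$ with $\alpha,\beta\in k^{-4}\mathbb Z\cap[-k^4,k^4]$. It has $O(k^{16})$ members, including $2\pm y/2$.

**Lemma 2** *Let $h$ be a log concave density satisfying (2), and let $\chi$ be the minimum of all lines in $\mathcal D_k$ that lie above $\log h$. Then $\chi(y)\le2-|y|/2$ and $\int e^\chi\le1+C/k$.*

*Proof* The first claim follows from (2). For the second, put

$$\xi(y)=\sup_x\{\log h(x)-k^2|x-y|\}.$$

This function is concave and $k^2$-Lipschitz, with $\log h\le\xi\le0$. On $[-k,k]$ it is at least $-2k^3$. Also $e^{\xi(y)}\le\sup_{|x-y|\le1/k}h(x)+e^{-k}$, so unimodality gives

$$\int_{-k}^ke^\xi\le1+2/k+2ke^{-k}.$$

Fix $|y_1|\le k$, and let $\alpha+\beta y$ support $\xi$ at $y_1$. Then $|\beta|\le k^2$ and $|\alpha|\le3k^3$. Put $\theta=k^{-4}$. Round $(1-\theta)\beta$ to the nearest point $\beta'$ of $\theta\mathbb Z$, and round $(1-\theta)\alpha+2\theta$ up to a point $\alpha'$ of $\theta\mathbb Z$. The resulting line belongs to $\mathcal D_k$, and for all $y$,

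$$\alpha'+\beta'y\ge(1-\theta)(\alpha+\beta y)+\theta(2-|y|/2)\ge\log h(y).$$

Its value at $y_1$ is at most $(1-\theta)\xi(y_1)+\theta(3+k/2)\le\xi(y_1)+3/k$. Thus $\chi\le\xi+3/k$ on $[-k,k]$. The integral of $e^\chi$ outside $[-k,k]$ is at most $4e^{2-k/2}$, and the lemma follows. ∎

A *candidate* is a function on $[0,\infty)$ of the form

$$g(x)=s^{-1}\exp\min_{\lambda\in S}\lambda\big((x-\tau)/s\big),$$

where $(\tau,s)$ is a frame and $S\subseteq\mathcal D_k$ contains $2\pm y/2$. Its total mass is at most $4e^2<30$. Since $\log u\le u-1$,

$$\Lambda(g):=\sum_i\log g[I_i]-n\int g+n\ \le\ \ell\Big(g\Big/\!\int g\Big). \tag{3}$$

By Lemmas 1 and 2, there is a candidate $g_*\ge\hat f$ with

$$\Lambda(g_*)\ge\ell^*-Cn/k,\qquad g_*[I_i]\ge e^{-H}\ \text{ for all } i. \tag{4}$$

## 5 Dynamic Programming Algorithm

**Theorem 4** *Assume (1), and let $0<\epsilon<1$. There are deterministic algorithms that return a log linear spline $f\in\mathcal F$ such that*

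*(i) $\ell(f)\ge\ell^*-\epsilon$, in time $(nb/\epsilon)^{O(w+1)}$;*

*(ii) $\ell(f)\ge\ell^*-\epsilon n$, in time $2^{O(\epsilon^{-16})}(nb)^{O(1)}$, whatever the value of $w$.*

Taking $\epsilon$ of order $(\log n)^{-1/16}$ in (ii) gives error $o(n)$ in polynomial time.

For (ii), take $k$ of order $1/\epsilon$ and list all candidates. Evaluate $\Lambda$ for each, using lower bounds for $g[I_i]$ with absolute error a small multiple of $\epsilon e^{-H}$. By (3) and (4), the best candidate has the required likelihood after normalization.

For (i), take $k$ of order $n/\epsilon$, so that the loss $Cn/k$ in (4) is at most $\epsilon/5$. The algorithm is as follows.

- For each frame:
  - Cut $[0,\infty)$ at the data endpoints and at the crossings of the lines in $\mathcal D_k$.
  - Form a layered graph whose paths assign one line to each cell.
  - Find a path of maximum weight.
- Return the normalized function of the best path over all frames.

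### 5.1 Building the Graph

Fix a frame, and view the lines as functions of $x=\tau+sy$. Let $0=x_0<\dots<x_p<x_{p+1}=\infty$ be the cut points, so that $p\le2n+|\mathcal D_k|^2$. A line is *admissible* on the $j^{th}$ cell $(x_{j-1},x_j)$ if it is at most $2-|y|/2$ throughout that cell. Put

$$\rho=\frac{\epsilon}{10n(p+1)},\qquad\zeta=3^{-H}\rho.$$

For each admissible $\lambda$, compute a rational $\pi_j(\lambda)\ge0$ that underestimates the integral of $s^{-1}e^\lambda$ over cell $j$ by at most $\zeta$. Let $\mathcal G$ consist of 0 and the numbers $\zeta(1+\rho)^i\le30$, $i\ge0$. Write $u\oplus v$ for the largest member of $\mathcal G$ not exceeding $u+v$.

The left endpoints that must be remembered on cell $j$ are

$$O_j=\{0\}\cup\{L_i:\ 0<L_i\le x_{j-1},\ x_j\le R_i<\infty\},$$

and $|O_j|\le w+1$. A vertex in layer $j$ is a triple $(\lambda,(X_a)_{a\in O_j},Y)$, with $\lambda$ admissible and $X_a,Y\in\mathcal G$. Here $X_a$ represents the mass of $(a,x_j)$, and $Y$ represents the mass of $(x_{j-1},\infty)$.

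We join $(\lambda,X,Y)$ in layer $j$ to $(\lambda',X',Y')$ in layer $j+1$ when three conditions hold:

1. The two lines agree at $x_j$, and the slope of $\lambda'$ is at most that of $\lambda$.
2. $X'_a=X_a\oplus\pi_{j+1}(\lambda')$ for all $a\in O_{j+1}$, where $X_a=0$ if $a=x_j$.
3. $Y=Y'\oplus\pi_j(\lambda)$.

In the first layer we require $X_0=0\oplus\pi_1(\lambda)$, and in the last layer $Y=0\oplus\pi_{p+1}(\lambda)$. The weight of a vertex in layer $j$ is

$$-n\pi_j(\lambda)+\sum_{i:\,L_i<R_i=x_j<\infty}\log X_{L_i}+\sum_{i:\,L_i=x_{j-1},\,R_i=\infty}\log Y+\sum_{i:\,L_i=R_i=x_{j-1}}\big(\lambda(x_{j-1})-\log s\big).$$

The sequence of lines on a path determines all its $X$'s by forward recursion, and all its $Y$'s by backward recursion. By condition 1 and admissibility, the lines form a candidate. Conversely, every candidate of the frame arises in this way, since no two lines cross inside a cell. Write $\hat\Lambda(g)$ for $n$ plus the weight of the path of $g$.

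### 5.2 Controlling the Error

Every rounded mass is an underestimate. Hence for every candidate,

$$\hat\Lambda(g)\le\Lambda(g)+n(p+1)\zeta\le\Lambda(g)+\epsilon/10.$$

In the other direction, $u\oplus v\ge(u+v)/(1+\rho)-\zeta$ whenever $u+v\le30$. An interval of true mass $P$ therefore receives a rounded mass of at least

$$(1+\rho)^{-(p+1)}P-2(p+1)\zeta.$$

If $P\ge e^{-H}$, this is at least $P(1-3\epsilon/(10n))$. So (4) gives $\hat\Lambda(g_*)\ge\Lambda(g_*)-\epsilon/2$.

We evaluate the logarithms with total error at most $\epsilon/10$ along any path. By (3), the output then satisfies

$$\ell(f)\ge\ell^*-\epsilon\left(\tfrac15+\tfrac12+\tfrac1{10}+\tfrac2{10}\right)=\ell^*-\epsilon.$$

Each layer has at most $|\mathcal D_k||\mathcal G|^{w+2}$ vertices. The number of frames, $p$, $|\mathcal D_k|$, $|\mathcal G|$ and the bit length of every number used are polynomial in $nb/\epsilon$. A maximum weight path is found in one pass through the layers. This proves Theorem 4. ∎

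The output also bounds $\ell^*$ from above, so it can certify the fit returned by a local method.

## 6 Limits on Algorithm Speeds

We use two facts about deciding whether a graph on $\nu$ vertices contains a clique of size $k$. The problem is NP-hard [15]. Under the exponential time hypothesis (ETH), it cannot be solved in time $\varphi(k)\nu^{o(k)}$ for any computable $\varphi$ [5].

**Theorem 5** *Fix $\delta\in(0,1)$. Parts (i) and (ii) hold even for data satisfying (1), with $T\le n$ and at most two inspections per subject.*

*(i) Approximating $\ell^*$ to within $n^{1-\delta}$ is NP-hard.*

*(ii) Under ETH, no algorithm approximates $\ell^*$ to within 1 in time $\varphi(w)n^{o(w)}$, for any computable $\varphi$.*

*(iii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm has the following property. For every $n$, and every inspection model whose event time density is within a factor of 4 of a uniform density, it approximates $\ell^*$ of $n$ independent observations to within $n^{1-\delta}$ with probability at least $2/3$.*

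The same bounds apply to finding a density that comes this close to $\ell^*$, in any representation from which $\ell$ can be evaluated in polynomial time.

*Proof* Writing the clique problem as a quadratic program goes back to [16]. We need a version of small width.

Take a graph on $\{1,\dots,\nu\}$ with at least one edge, and let $2\le k\le\nu$. List its edges in both orientations as $(u_e,v_e)$, $e=1,\dots,E$. Introduce variables $y_1,\dots,y_k\in[0,1]$. For each pair $i<j$, introduce further variables $S_1,\dots,S_{E-1}\in[0,1]$, with $S_0=0$ and $S_E=1$. Put

$$D_e=(\nu y_i-u_e)^2+(\nu y_j-v_e)^2,\qquad P_{ij}=\sum_{e=1}^E\Big\{(S_e-S_{e-1})D_e+2\nu^2S_{e-1}(1-S_e)\Big\}.$$

The cubic terms telescope, so $P_{ij}$ is quadratic. We have $D_e\le2\nu^2$ and $S_e-S_{e-1}=S_e(1-S_{e-1})-S_{e-1}(1-S_e)$. Hence

$$P_{ij}\ge\sum_eS_e(1-S_{e-1})D_e\ge\min_eD_e.$$

Equality holds when $S$ jumps from 0 to 1 at a minimizing $e$.

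Let $P=\sum_{i<j}P_{ij}$. If the graph has a $k$-clique, then $\min P=0$. If $P<1/4$ at some point, then the integers nearest to $\nu y_1,\dots,\nu y_k$ are pairwise adjacent. So $\min P\ge1/4$ when there is no $k$-clique.

Order the variables with the $y$'s first, followed by the chains of $S$'s one at a time. The only cross terms are $y_iS_e$ and $S_{e-1}S_e$, so the width is at most $k+1$. Replace each variable by $(1+z)/2$, and write $-4P=P_0+DQ(z)$. Here $P_0$ is the constant term and $D=\nu^{O(1)}$ is the sum of the absolute values of the other coefficients, which are integers.

Apply Theorem 2 with $\epsilon=1/(100D)$. This gives a sample of size $n_0=\nu^{O(1)}$ with $w\le k+2$. Parts (a) and (b) show that $|\max\mathcal L-\max Q|\le\epsilon$. The values of $\ell^*$ with and without a clique are thus separated by a computable gap of length at least $1/(2D)$. Repeating the sample $(8Dn_0)^{\lceil1/\delta\rceil}$ times widens the gap to at least $4n^{1-\delta}$, and leaves $w$ unchanged. This proves (i). Since $n=\nu^{O(1/\delta)}$ with exponent independent of $k$, it also proves (ii).

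For (iii), note that drawing with replacement from the exact sample simulates the model. There are at most $n_0$ outcomes, each of probability at least $1/n_0$. By Chebyshev's inequality, all $n$-sample frequencies are within a factor $1\pm n^{-1/3}$ of their expectations, except with probability at most $n_0^2n^{-1/3}$.

Every term of the log likelihood is nonpositive. On this event, $\ell^*/n$ is therefore within the same factor of its value for the exact sample. That value lies in $[-\log(n_0+1),0]$, and it has a gap of at least $1/(2Dn_0)$ between the two cases. If $n$ is a sufficiently large fixed power of $Dn_0$, the supposed algorithm decides the clique problem with probability at least $3/5$. ∎

## 7 Failure of Convergence

The estimator is consistent when the true density is log concave [12]. For exact data it retains a limit under misspecification [7], [13]. Under censoring this can fail. The mechanism is a tie between Kullback–Leibler projections, as in Berk's example for posterior distributions [3].

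**Theorem 6** *There is a current status model, with finitely many inspection times and an event time density within a factor of 4 of a uniform density, whose population log likelihood has two maximizers in $\mathcal F$ that differ at an inspection time $t_1$. For independent observations from this model, almost surely every sequence of log concave NPMLEs satisfies*

$$\liminf_n\hat F_n(t_1)<\limsup_n\hat F_n(t_1).$$

*Proof* Apply Theorem 2 with $N=1$, $Q=z^2$ and $\epsilon=1/100$. By (a), $\max\mathcal L\ge0.99$. By (b), $\mathcal L\ge1/2$ forces $|Z_1|>0.6$. The first claim now follows from (e).

Let $\pi$ be the vector of outcome probabilities, all of which are positive, and let $\hat\pi_n$ be the vector of frequencies. Let $\theta(f)$ list the log probabilities under $f$ of the corresponding intervals. The sample log likelihood is $n\langle\hat\pi_n,\theta(f)\rangle$, and $\langle\pi,\theta(f)\rangle$ is an increasing affine function of $\mathcal L(f)$.

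Since $\theta\le0$, the ratio $\langle\hat\pi_n,\theta\rangle/\langle\pi,\theta\rangle$ is uniformly close to 1 when $\hat\pi_n$ is close to $\pi$. In that case every NPMLE has $\mathcal L\ge1/2$. On the set $\{\mathcal L\ge1/2\}$, the vector $\theta$ is bounded.

Let $e$ equal $1$ at the outcome "occurred by $t_1$", $-1$ at "not occurred by $t_1$", and 0 elsewhere. Suppose that $\mathcal L(f)\ge1/2$ and $Z_1(f)<-0.6$. Then $Z_1(f^-)>0.5$, and

$$\langle\pi,\theta(f^-)-\theta(f)\rangle=0,\qquad\langle e,\theta(f^-)-\theta(f)\rangle=\operatorname{logit}F^-(t_1)-\operatorname{logit}F(t_1)\ge c>0,$$

with $c$ independent of $f$. Hence there is $r>0$ such that, on the event $\|\sqrt n(\hat\pi_n-\pi)-e\|<r$, the density $f^-$ has strictly larger sample likelihood than $f$. For large $n$, this event forces $Z_1>0.6$ for every NPMLE.

By the multinomial central limit theorem, the probability of the event has a positive limit. It therefore occurs infinitely often with positive probability, and by the Hewitt–Savage law with probability one. The same argument with $-e$ gives $Z_1<-0.6$ infinitely often. ∎

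## 8 Future Work

The polynomial in Theorem 4 has high degree, and the algorithm is not a practical replacement for the active set method of [1]. A version that uses a local solution to prune the graph would be useful.

We do not know whether, for current status data, the running time can be made polynomial in $\log(1/\epsilon)$. Our lower bounds also say nothing about typical samples from a log concave density. Finally, the two limit points in Theorem 6 are very close together, and it would be interesting to know how far apart they can be.

## References

1. Anderson-Bergman, C., Yu, Y., Computing the Log Concave NPMLE for Interval Censored Data, *Statistics and Computing*, Vol 26, 813-826, (2016)
2. Axelrod, B., Diakonikolas, I., Sidiropoulos, A., Stewart, A., Valiant, G., A Polynomial Time Algorithm for Log-Concave Maximum Likelihood via Locally Exponential Families, *Advances in Neural Information Processing Systems*, Vol 32, (2019)
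3. Berk, R., Limiting Behavior of Posterior Distributions when the Model is Incorrect, *Annals of Mathematical Statistics*, Vol 37, 51-58, (1966)
4. Bienstock, D., Muñoz, G., LP Formulations for Polynomial Optimization Problems, *SIAM Journal on Optimization*, Vol 28, 1121-1150, (2018)
5. Chen, J., Huang, X., Kanj, I., Xia, G., Strong Computational Lower Bounds via Parameterized Complexity, *Journal of Computer and System Sciences*, Vol 72, 1346-1367, (2006)
6. Chu, C. W., Ling, H. K., Yuan, C., Nonparametric Estimation for a Log-concave Distribution Function with Interval-censored Data, arXiv:2411.19878, (2024)
7. Cule, M., Samworth, R., Theoretical Properties of the Log-Concave Maximum Likelihood Estimator of a Multidimensional Density, *Electronic Journal of Statistics*, Vol 4, 254-270, (2010)
8. Del Pia, A., Khajavirad, A., Treewidth and the Complexity of Box-Constrained Quadratic Programs, arXiv:2609.35595, (2026)
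9. Diakonikolas, I., Kane, D., Stewart, A., Efficient Robust Proper Learning of Log-concave Distributions, arXiv:1606.03077, (2016)
10. Dümbgen, L., Hüsler, A., Rufibach, K., Active Set and EM Algorithms for Log-Concave Densities Based on Complete and Censored Data, arXiv:0707.4643, (2007)
11. Dümbgen, L., Rufibach, K., Maximum Likelihood Estimation of a Log-Concave Density and its Distribution Function: Basic Properties and Uniform Consistency, *Bernoulli*, Vol 15, 40-68, (2009)
12. Dümbgen, L., Rufibach, K., Schuhmacher, D., Maximum-Likelihood Estimation of a Log-Concave Density Based on Censored Data, *Electronic Journal of Statistics*, Vol 8, 1405-1437, (2014)
13. Dümbgen, L., Samworth, R., Schuhmacher, D., Approximation by Log-Concave Distributions, with Applications to Regression, *Annals of Statistics*, Vol 39, 702-730, (2011)
14. Gentleman, R., Vandal, A., Nonparametric Estimation of the Bivariate CDF for Arbitrarily Censored Data, *Canadian Journal of Statistics*, Vol 30, (2002)
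15. Karp, R., Reducibility among Combinatorial Problems, *Complexity of Computer Computations*, Plenum, 85-103, (1972)
16. Motzkin, T., Straus, E., Maxima for Graphs and a New Proof of a Theorem of Turán, *Canadian Journal of Mathematics*, Vol 17, 533-540, (1965)
17. Silverman, B., On the Estimation of a Probability Density Function by the Maximum Penalized Likelihood Method, *Annals of Statistics*, Vol 10, 795-810, (1982)
18. Turnbull, B., The Empirical Distribution Function with Arbitrarily Grouped, Censored and Truncated Data, *Journal of the Royal Statistical Society, Series B*, Vol 38, 290-295, (1976)
19. Woeginger, G., When Does a Dynamic Programming Formulation Guarantee the Existence of a Fully Polynomial Time Approximation Scheme (FPTAS)?, *INFORMS Journal on Computing*, Vol 12, 57-74, (2000)

## 9 Appendix: Proof of Theorem 2

We write $\tilde O(y)$ for a quantity bounded in absolute value by $CN^Cy$. Let $M$ be an integer of order $N^C/\epsilon$, large enough that each of the finitely many $\tilde O(1/M)$ bounds below is smaller than $\epsilon$. Put $\eta=M^{-2}$. We measure time from $M$, so members of $\mathcal F$ now live on $[-M,\infty)$.

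### 9.1 The Model

Define an even function $q$ and an odd function $r$ by setting, for $x\ge0$,

$$q(x)=x^2-1-\tfrac{17}4(x-3)_+^2+5(x-5)_+^2-\tfrac74(x-7)_+^2,$$

$$r(x)=-\tfrac{17}4(x-3)_+^2-5(x-5)_+^2-\tfrac74(x-7)_+^2.$$

On $[-3,3]$ we have $q=x^2-1$ and $r=0$. For $|x|\ge7$ we have $q=0$. The jumps of $r''$ are negative and match those of $q''$ in absolute value, so $(r+zq)'$ is concave for $|z|\le1$. Direct evaluation gives

$$r(11)-3r(9)+3r(7)=-24. \tag{5}$$

Let $c_k=18(k-1)$, $J=[-13,c_N+13]$ and $J'=[-11,c_N+11]$. The *pins* are the odd integers in $J$ other than the points $c_k\pm3$ and $c_k\pm5$. Consecutive pins are 2 or 6 apart. Put

$$G_*(x)=\sum_kr(x-c_k),\qquad u(x)=\frac12+\frac{x+\eta G_*(x)}{M}.$$

On $(c_k-3,c_k+3)$, the second derivative of $G_*$ is the constant $\beta_k=22(N+1-2k)$.

For $k<l$ with $a_{kl}\ne0$, set

$$(x_{kl},\omega_{kl})=\begin{cases}(c_l,\ a_{kl})&\text{if } a_{kl}>0,\\ (c_l+2,\ |a_{kl}|/3)&\text{if } a_{kl}<0.\end{cases}$$

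Since $q(0)=-1$ and $q(2)=3$, there are $\gamma_k\in[0,3/2]$ such that

$$-\frac12\sum_{k<l}\omega_{kl}\big(z_lq(x_{kl}-c_l)+z_k\big)^2=\sum_{k<l}a_{kl}z_kz_l-\sum_k\gamma_kz_k^2.$$

Define

$$d_k=2+\frac{a_{kk}+\gamma_k}{32}\in[1.9,2.1],\qquad\theta_k=\frac{a_k}{16}-2d_k\beta_k,\qquad K=8\sum_kd_k\beta_k^2.$$

These values are chosen so that

$$\sum_k\Big\{8d_k(\beta_k+2z_k)^2+16\theta_kz_k-64z_k^2\Big\}-\frac12\sum_{k<l}\omega_{kl}\big(z_lq(x_{kl}-c_l)+z_k\big)^2=K+Q(z). \tag{6}$$

The model has two kinds of schedule, drawn with probabilities proportional to the following weights.

- A single inspection at $x$, where $x$ is a pin or one of the $c_k\pm3$. Its weight is $W=\omega_xM^6u(x)(1-u(x))$, with $\omega_x=M^2$ at pins and $\omega_x=1$ at $c_k\pm3$.
- Two inspections, at $c_k$ and $x_{kl}$, for each $k<l$ with $a_{kl}\neq 0$. Its weight is $W=\omega_{kl}M^6(u(x_{kl})-u(c_k))$.

At the inspection times, let $F_0=u+e/M$, where

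$$e(c_k\pm3)=\pm d_k+\eta\theta_k,\qquad e(c_k\pm1)=\mp3\eta d_k,$$

and $e=0$ otherwise. Interpolate linearly, with $F_0(-M/2)=0$ and $F_0(M/2)=1$. Up to $\tilde O(\eta)$, each slope of $MF_0$ on $[-M/2,M/2]$ is one of $1$, $1+d_k$, $1+d_k/2$ and $1-d_k/4$. This gives the claim about the density in (d).

A bounded observation interval that does not start at the original time zero starts at some $c_k$, and ends at $c_l$ or $c_l+2$ with $a_{kl}\neq0$. If it covers a point of $(c_j,c_{j+1}]$, where $c_{N+1}=\infty$, then either $k=j$ or $k\le j-1<l$. This gives the rest of (d).

The weights are multiples of $1/(48D)$, and the values of $F_0$ at inspection times are multiples of $1/(192DM^3)$. Take $A=48\cdot192D^2M^3$, and include each outcome $AWP_0$ times, where $P_0$ is its probability under $F_0$ given the schedule. This is an exact sample of size $\tilde O(D^2M^{11})$. It satisfies (1), and $T\le2M\le n$.

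Write $P_F$ and $P_u$ for the probabilities of an outcome under $F$ and $u$. Summing over schedules and outcomes, set

$$\mathcal L_0=\sum WP_0\log(P_F/P_u),\qquad\ell_0=A\Big(K+\sum WP_0\log P_u\Big).$$

Then $\mathcal L=\mathcal L_0-K$. For $f\in\mathcal F$, define

$$\Phi=M(F-\tfrac12),\qquad\psi=\log\Phi',\qquad V=M^3(F-u),\qquad G=G_*+V.$$

Thus $\psi$ is concave and $\Phi(x)=x+\eta G(x)$. Finally, let $t_k=c_k+3$ and $Z_k=V(t_k)/8$.

### 9.2 Expanding the Likelihood

Let $\Delta g(x)=g(x+3)-3g(x+1)+3g(x-1)-g(x-3)$. If $g'$ is absolutely continuous and $g''$ has bounded variation, then

$$\Delta g(x)=\int B(y-x)\,dg''(y),\qquad B(y)=\begin{cases}3-y^2&|y|\le1,\\ (3-|y|)_+^2/2&|y|>1.\end{cases}$$

The kernel $B$ is nonincreasing in $|y|$, has integral 8, and satisfies $B(y)\ge(3-|y|)_+^2/3$.

Inside the support of $f$, we have $\eta G''=\psi'e^\psi$, taking right derivatives. Concavity of $\psi$ gives the inequality of measures

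$$dG''\le\eta\,\frac{(G'')^2}{\Phi'}\,dx, \tag{7}$$

with equality where $\psi$ is linear. Put $E_k=\eta^{-1}\Delta V(c_k)$. Since $G_*$ is quadratic on $[c_k-3,c_k+3]$,

$$E_k=\eta^{-1}\int B(y-c_k)\,dG''(y)\le\int B(y-c_k)\frac{G''(y)^2}{\Phi'(y)}\,dy. \tag{8}$$

Suppose that $F=1/2+\tilde O(1/M)$ on $J$. By Taylor's theorem in $F(x)$ about $u(x)$, the single inspection at $x$ contributes to $\mathcal L_0$ exactly

$$\omega_x\Big\{\eta^{-1}e(x)V(x)-\tfrac12\kappa_xV(x)^2\Big\},\qquad\kappa_x=1+\tilde O(1/M).$$

At the times of a two-inspection schedule, $F_0=u$. Such a schedule therefore contributes $-\Gamma_{kl}$, where $\Gamma_{kl}\ge0$ is $W$ times the Kullback–Leibler divergence of $P_F$ from $P_u$. Summing,

$$\mathcal L_0=\sum_k\Big\{d_kE_k+\theta_k\big(V(c_k+3)+V(c_k-3)\big)\Big\}-\frac12\sum_x\omega_x\kappa_xV(x)^2-\sum_{k<l}\Gamma_{kl}. \tag{9}$$

If moreover $V=\tilde O(1)$ on $J$, then

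$$\Gamma_{kl}=\tfrac12\omega_{kl}\big(V(x_{kl})-V(c_k)\big)^2+\tilde O(1/M). \tag{10}$$

To see this, note that the three probabilities differ from those of $u$ by $\tilde O(M^{-3})$. Under $u$, the middle one lies between $1/M$ and $\tilde O(1/M)$, and the outer two are near $1/2$. In the second order expansion of the divergence, the middle outcome gives the main term of (10), and the outer two give $\tilde O(1/M)$.

### 9.3 Proof of (a)

Given $z\in[-1,1]^N$, let $G_z=G_*+\sum_kz_kq(\cdot-c_k)$. Its derivative is concave. Set

$$\psi=\eta G_z',\qquad\Phi(x)=\eta G_z(0)+\int_0^xe^\psi.$$

On $[-M,M]$ we have $\psi=\tilde O(1/M)$, so $\Phi$ reaches $\pm M/2$ inside this interval. Truncating at those two points defines $f\in\mathcal F$.

On $J$ we have $\psi=\tilde O(\eta)$, and hence

$$V=\sum_kz_kq(\cdot-c_k)+\tilde O(\eta).$$

In particular, $Z_k=z_k+\tilde O(\eta)$. The sum vanishes at every pin, so the quadratic pin terms in (9) total $\tilde O(M^2\eta^2)=\tilde O(\eta)$.

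On $(c_k-3,c_k+3)$, $\psi$ is linear with slope $\eta(\beta_k+2z_k)$. Equality therefore holds in (8), and $E_k=8(\beta_k+2z_k)^2+\tilde O(\eta)$. Now (6), (9) and (10) give $\mathcal L(f)=Q(z)+\tilde O(1/M)$.

### 9.4 Proof of (b)

We first show that pinning $\Phi$ controls the slope of $\psi$.

**Lemma 3** *If $|\Phi(x)-x|\le\sigma$ at every pin, and $\sigma$ is below a small absolute constant, then $|\Phi(x)-x|\le C\sigma$ on $J$ and $|\psi|+|\psi'|\le C\sigma$ on $J'$.*

*Proof* We have $0<F<1$ at both ends of $J$, so $\psi$ is finite and continuous on a neighborhood of $J$. By the mean value theorem, each gap between consecutive pins contains a point where $|\psi|\le C\sigma$.

There are at least nine gaps, so each gap has three consecutive gaps next to it on one side. The chosen points in the first and third of these are at least 2 apart. Extending the chord through them shows that $\psi\le C\sigma$ on the original gap.

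Thus $\Phi(x)-x$ has derivative at most $C\sigma$ on $J$, and is $O(\sigma)$ at both ends of each gap. It is therefore $O(\sigma)$ throughout $J$. Consequently, every subinterval of $J$ of length $1/2$ contains a point where $|\psi|\le C\sigma$.

Each end of $J\setminus J'$ thus contains a chord of $\psi$ with slope $O(\sigma)$. Concavity gives $|\psi'|\le C\sigma$ on $J'$, and the bound on $|\psi|$ follows. ∎

Now let $\mathcal L(f)\ge-2$. Since $K\ge0$, we also have $\mathcal L_0\ge-2$. Let $v$ be the maximum of $|V|$ over the pins.

*Step 1: a crude bound.* Write $\mathrm{KL}(P,P')=\sum P\log(P/P')$ for the divergence within one schedule. Then

$$\mathcal L_0=\sum W\{\mathrm{KL}(P_0,P_u)-\mathrm{KL}(P_0,P_F)\}.$$

Bounding $\mathrm{KL}(P_0,P_u)$ by the chi-square divergence gives

$$\sum W\,\mathrm{KL}(P_0,P_F)\le2+M^4\sum_x\omega_xe(x)^2=\tilde O(M^4).$$

Each pin has weight at least $M^8/5$. By Pinsker's inequality, $F-F_0=\tilde O(M^{-2})$ at the pins, and so $v=\tilde O(M)$. Lemma 3 therefore applies with

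$$\sigma=\eta\big(v+\max_J|G_*|\big)=\tilde O(1/M).$$

In particular, (9) is valid.

*Step 2: improving the bound.* Lemma 3 bounds $|V|$ on $J$, and $|G''|$ on $J'$, by $Cv+\tilde O(1)$. By (8), $E_k\le\tilde O(1+v^2)$. Substituting in (9),

$$-2\le\tilde O(1+v^2)-M^2v^2/4.$$

Hence $v=\tilde O(1/M)$ and $\sigma=\tilde O(\eta)$. It follows that $V=\tilde O(1)$ on $J$, while $G''=\tilde O(1)$ and $\Phi'=1+\tilde O(\eta)$ on $J'$. Every $E_k$ is now at most $\tilde O(1)$, and (9) shows that $\sum_kd_kE_k\ge-\tilde O(1)$. Therefore $|E_k|=\tilde O(1)$ for each $k$.

*Step 3: reading off the variables.* By (7), the positive part of $dG''$ is at most $\tilde O(\eta)\,dx$ on $J'$. Also $\int B(y-c_k)\,dG''(y)=\eta E_k=\tilde O(\eta)$. Together these give

$$\int B(y-c_k)\,|dG''|(y)=\tilde O(\eta). \tag{11}$$

Put $\zeta_k=V''(c_k)/2$. On $(c_k-3,c_k+3)$ we have $dV''=dG''$. By (11) and the lower bound on $B$, the function $V$ is within $\tilde O(\eta)$ of its quadratic Taylor polynomial at $c_k$ on the closure of this interval. The points $c_k\pm1$ are pins, so

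$$V(c_k+x)=\zeta_k(x^2-1)+\tilde O(1/M),\qquad|x|\le3. \tag{12}$$

Since $B$ is nonincreasing in $|x|$, Fubini's theorem and (11) give

$$\int B(x)\,|G''(c_k+x)-G''(c_k)|\,dx\le3\int B(y-c_k)\,|dG''|(y)=\tilde O(\eta).$$

As $G''(c_k)=\beta_k+2\zeta_k$, inequality (8) becomes

$$E_k\le8(\beta_k+2\zeta_k)^2+\tilde O(\eta). \tag{13}$$

*Step 4: the variables lie in the cube.* Let $Y(x)=r(x)+V(c_k+x)$. On $[-11,11]$, this differs from $G(c_k+x)$ by a quadratic polynomial. By (7), $\Delta Y(x)\le\tilde O(\eta)$ for $|x|\le8$.

In the sum $\Delta Y(2)+\Delta Y(8)$, the value $Y(5)$ cancels. The other arguments are $3$ and the points $-1,1,7,9,11$, which correspond to pins. By (5) and (12),

$$\Delta Y(2)+\Delta Y(8)=-24\zeta_k-24+\tilde O(1/M).$$

In the same way,

$$\Delta Y(-2)+\Delta Y(-8)=24\zeta_k-24+\tilde O(1/M).$$

Hence $|\zeta_k|\le1+\tilde O(1/M)$. Let $z_k$ be the point of $[-1,1]$ nearest to $\zeta_k$. By (12), $Z_k=z_k+\tilde O(1/M)$.

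Substitute (10), (12) and (13) in (9), and drop the nonpositive quadratic pin terms. Then (6) gives $\mathcal L(f)\le Q(z)+\tilde O(1/M)$, which proves (b).

### 9.5 Proof of (c) and (e)

Let $\mathcal L(f)\ge-2$. We modify the tails of $f$ without changing $F$ at any inspection time.

To the right of $c_N+11$, replace $\psi$ by the linear function that has the same value there and gives the same integral of $e^\psi$ over $[c_N+11,c_N+13]$. By concavity, its slope is at most the right derivative of $\psi$ at $c_N+11$. By Lemma 3 with $\sigma=\tilde O(\eta)$, this slope is $\tilde O(\eta)$. Do the same to the left of $-11$.

The new $\psi$ is concave, with $\psi(0)=\tilde O(\eta)$ and Lipschitz constant $\tilde O(\eta)$. The new $\Phi$ therefore reaches $\pm M/2$ inside $[-M,M]$, and we truncate at those points. The result is a member of $\mathcal F$ supported on $[-M,M]$ that agrees with $F$ at all inspection times.

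By the Arzelà–Ascoli theorem, any sequence of such pairs $(\Phi(0),\psi)$ has a subsequence converging uniformly on $[-M,M]$. The limit satisfies the same bounds and is concave, so after truncation it again defines a member of $\mathcal F$. The condition $\mathcal L\ge-2$ passes to the limit. This proves (c).

Finally, let $N=1$ and $Q=z^2$. Then $\beta_1=\theta_1=0$, so $e$ is odd, the weights are even, and $u(-x)=1-u(x)$. The data are thus symmetric about 0. Modify the tails as above and put $f^-(x)=f(-x)$. Then $f^-\in\mathcal F$ and $\ell(f^-)=\ell(f)$. By (12),

$$Z_1(f^-)=-V(-3)/8=-Z_1(f)+\tilde O(1/M).$$

This proves (e) and completes the proof of Theorem 2. ∎
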